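\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\lincore}{\texttt{LinCORe}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\T}{^\top}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Capitalizing on Variance: A Short Proof of the Regret Bound of \lincore}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\tilde O(d\sqrt{n\log K})$ regret bound of Wang, Kveton, and Karimzadehgan for \lincore, a linear bandit algorithm that explores by resampling its own rewards. Here $n$ is the horizon, $d$ is the dimension, and $K$ is the number of arms. The original proof turns the variance of the perturbation into a probability of optimism, and then turns that probability into a regret bound. We go from variance to regret directly, by the triangle inequality. The argument needs no anti-concentration bound and no classification of the arms. It covers the original algorithm with its original parameters, and it improves the bound by a factor of order $\log^2 n$.
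\end{abstract}

\section{Introduction}
\label{sec:introduction}

In a \emph{multi-armed bandit}, an agent repeatedly pulls one of $K$ arms and sees a noisy reward from that arm only. To collect a high reward over $n$ rounds, it must try uncertain arms without spending too many rounds on poor ones. In a \emph{stochastic linear bandit} \citep{abbasi2011}, the mean rewards are an unknown linear function of $d$ known features, so a pull of one arm is informative about the others.

\emph{Randomized exploration} perturbs the estimated mean rewards and pulls the arm that then looks best. Examples are linear Thompson sampling \citep{agrawal2013,abeille2017} and perturbed-history exploration \citep{kveton2019}. Both require the scale of the perturbation to be matched to the reward noise. \citet{wang2021} proposed \lincore, which obtains this scale from data by drawing perturbations from a pool of past rewards. Their main theorem bounds its regret by $\tilde O(d\sqrt{n\log K})$ when the noise is Gaussian.

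Their proof has three stages. The pool is first shown to have enough variance. An anti-concentration lemma then converts this variance into a lower bound on the probability that the optimal arm is overestimated. Last, a general theorem of \citet{kveton2019} converts that probability into a regret bound. This theorem is itself proved by splitting the arms into undersampled and sufficiently sampled ones, and tracking the least uncertain undersampled arm.

In this work, we show that the probability of optimism is not needed. The pulled arm has at least the perturbed value of the optimal arm. Taking two moments in this one comparison bounds the regret of a round, and replaces both the second and the third stage.

Our contributions are as follows. First, we prove a one-round regret bound that asks only for symmetry and enough variance in the perturbation of the optimal arm (Lemma~\ref{lem:round}). Second, we bound the variance of the pool by a single Chernoff argument (Lemma~\ref{lem:variance}). It also handles the adaptive choice of arms, which the original argument does not address. Finally, we derive the theorem of \citet{wang2021} with explicit constants (Theorem~\ref{thm:main}). We assume no result from the bandit literature.

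\section{Setting}
\label{sec:setting}

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $\|x\|_M=\sqrt{x\T Mx}$. The identity matrix is $\Id$. For a random variable $U$, we let $\rms{U}=\sqrt{\E[U^2]}$.

Arm $i\in[K]$ has a feature vector $x_i\in\mathbb{R}^d$ and a mean reward $\mu_i=x_i\T\theta_*\in[0,1]$, where $\theta_*$ is unknown. Let $L=\max_i\|x_i\|_2$ and $L_*=\|\theta_*\|_2$. In round $t$, the agent pulls arm $I_t$, with features $X_t=x_{I_t}$, and observes $Y_t=\mu_{I_t}+\varepsilon_t$. The history $\cF_t$ is generated by $I_1,Y_1,\dots,I_t,Y_t$. Given $\cF_{t-1}$ and $I_t$, the noise $\varepsilon_t$ has distribution $\cN(0,\sigma^2)$.

In the analysis, an optimal arm is labeled $1$. The \emph{gap} of arm $i$ is $\Delta_i=\mu_1-\mu_i\in[0,1]$, and the \emph{expected $n$-round regret} is
\[
  R(n)=\sum_{t=1}^n\E[\Delta_{I_t}]\,.
\]
We assume that $K\ge2$ and $x_1\ne0$, because otherwise all gaps are zero. The feature vectors span $\mathbb{R}^d$, and we fix an ordering of the arms that begins with a basis. This ordering need not agree with the labels.

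\section{Capitalizing on Variance in Bandit Exploration}
\label{sec:algorithm}

Section~\ref{sec:idea} explains our argument informally. Section~\ref{sec:lincore} recalls the algorithm that we apply it to.

\subsection{Key Ideas}
\label{sec:idea}

Consider a single round. Suppose that arm $i$ has an estimate $\hat\mu_i$ within a confidence width $b_i$ of its mean, and that the agent pulls an arm $I$ that maximizes $\hat\mu_i+b_i\xi_i$ for random $\xi_1,\dots,\xi_K$. Comparing arm $I$ with arm $1$ gives
\begin{equation}
  \Delta_I+(\xi_1-1)\,b_1\le(1+\xi_I)\,b_I\,.
  \label{eq:basic}
\end{equation}
The right side is harmless, because the widths of pulled arms have a small sum over time. The difficulty is the width $b_1$ of the optimal arm, which may rarely be pulled.

But \eqref{eq:basic} also bounds $b_1$. Since $\Delta_I\ge0$, it implies $(\xi_1-1)_+\,b_1\le(1+|\xi_I|)\,b_I$. If $\xi_1$ is symmetric, then taking root mean squares and using the triangle inequality yields
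\[
  (\rms{\xi_1}-1)\,b_1\le\sqrt2\,\rms{(1+|\xi_I|)\,b_I}\,.
\]
So once the variance of $\xi_1$ exceeds $1$ by a constant, the width of the optimal arm is controlled by that of the pulled arm. Substituting this back into \eqref{eq:basic} bounds the expected gap.

\subsection{The Algorithm}
\label{sec:lincore}

\lincore{} \citep{wang2021} has parameters $z\in(0,1)$, $\alpha>0$, and $\lambda>0$. It begins by cycling through the arms, in the fixed ordering, for
\[
  \tau=\left\lfloor\max\left\{d,\ \frac{4\log n}{z-1-\log z}+1\right\}\right\rfloor
\]
rounds. Let $V_t=\sum_{\ell<t}X_\ell X_\ell\T$, $G_t=V_t+\lambda\Id$, and $\bar Y_m=\frac1m\sum_{\ell\le m}Y_\ell$. Each round $t>\tau$ has three steps.
\begin{enumerate}
\item Form the \emph{reward pool} $\cR_t$, the list of the $2(t-1)$ numbers $\pm\alpha(Y_\ell-\bar Y_{t-1})$ for $\ell<t$.
\item Draw fresh $Z_1,\dots,Z_{t-1}$ independently and uniformly from $\cR_t$.
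\item Compute $\tilde\theta_t=G_t^{-1}\sum_{\ell<t}X_\ell(Y_\ell+Z_\ell)$ and pull any arm that maximizes $x_i\T\tilde\theta_t$.
\end{enumerate}
The proof of \citet{wang2021} sets $\lambda=\lambda_{\min}(G_{d+1})/4$, which is equivalent to $\lambda=\lambda_{\min}(V_{d+1})/3$. This is positive exactly when the first $d$ pulled arms form a basis. For this reason, we put the basis first in the ordering, although they list it last.

\section{Regret Analysis}
\label{sec:analysis}

Our bound is expressed through three quantities,
\[
  \gamma=d\log\left(1+\frac{nL^2}{d\lambda}\right),\qquad
  \beta=\sigma\sqrt{\gamma+d\log n}+\sqrt\lambda\,L_*\,,\qquad
  a=8\alpha\sigma\sqrt{\log n}\,.
\]
Asymptotic statements follow the conventions of \citet{wang2021}: $z$ and $\sigma$ are treated as constants, $\gamma$ counts as $O(d\log n)$, and $\tilde O$ hides powers of $\log n$. The explicit bound \eqref{eq:main} does not rely on these conventions.

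\begin{theorem}
\label{thm:main}
Let $1/2\le z<1$, $4\sqrt{\sigma^2\log n}\ge1$, $n\ge24$, and $0<\lambda\le\lambda_{\min}(V_{d+1})/3$. For every $\alpha\ge2\beta/\sigma$, \lincore{} satisfies
\begin{equation}
  R(n)\le\tau+2\sqrt n+37\left(\beta+a\sqrt{2\log(2eKn)}\right)\sqrt{\gamma n}\,.
  \label{eq:main}
\end{equation}
In particular, the choice $\alpha=2\beta/(\sigma\sqrt z)$ is $O(\sqrt{z^{-1}d\log n})$ and gives
\[
  R(n)=\tilde O(d\sqrt{n\log K})\,.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:bound}.

\subsection{Discussion}

The last claim of Theorem~\ref{thm:main} is Theorem~1 of \citet{wang2021}. Our $\beta$ equals their $c_1$, and $\alpha=2\beta/(\sigma\sqrt z)$ is exactly the value used in their proof. For this value, \eqref{eq:main} reads
\[
  R(n)=O\big(\tau+\sigma d\sqrt{n\log(Kn)}\,\log^{3/2}n\big)\,.
\]
Their proof gives $\log^{7/2}n$ in place of $\log^{3/2}n$, because it divides by a probability of optimism that is bounded below only by a multiple of $1/\log^2n$.

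Several parts of the original analysis have no counterpart in ours. These are the imported regret theorem, the anti-concentration lemma, and the calculation showing that optimism is more likely than a large perturbation. Lemma~\ref{lem:round} replaces all three. We keep the routine parts: a least-squares confidence bound, a bound on the pool entries, Hoeffding's inequality, and the elliptical potential.

\subsection{Reward Pool}
\label{sec:pool}

A draw from $\cR_t$ is symmetric about zero, and its variance is
\[
  \sigma^2(\cR_t)=\frac{\alpha^2}{t-1}\sum_{\ell<t}(Y_\ell-\bar Y_{t-1})^2\,.
\]
Like \citet{wang2021}, we need this variance to be large and the entries of the pool to be bounded. It suffices to show this for one round at a time. Both lemmas below hold under the assumptions of Theorem~\ref{thm:main} and are proved in Appendix~\ref{sec:pool lemmas}.

\begin{lemma}
\label{lem:variance}
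For each $\tau<t\le n$, we have $\sigma^2(\cR_t)\ge\alpha^2\sigma^2/2$ with probability at least $1-1/n$.
\end{lemma}

The original variance bound uses the chi-squared law of the sample variance, together with an inequality that compares a Gaussian vector with a fixed shift of it. After initialization, however, the shift $(\mu_{I_\ell})_{\ell<t}$ depends on the noise, so that comparison does not apply as stated. We reveal the rewards one at a time and need neither tool.

\begin{lemma}
\label{lem:magnitude}
For each $\tau<t\le n$, all entries of $\cR_t$ lie in $[-a,a]$ with probability at least $1-2/n$.
\end{lemma}

\subsection{Regret in One Round}

The next lemma is the formal version of Section~\ref{sec:idea}, and is proved in Appendix~\ref{sec:regret lemmas}. It clips the widths at $1$, which keeps the dependence of \eqref{eq:main} on $L^2/\lambda$ logarithmic.

\begin{lemma}
\label{lem:round}
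Let $\hat\mu_i$ and $b_i$ be constants with $|\hat\mu_i-\mu_i|\le b_i$ for all $i\in[K]$. Let $\xi_1,\dots,\xi_K$ be square-integrable random variables, possibly dependent, and let $I$ be a random arm that maximizes $\hat\mu_i+b_i\xi_i$. If $\xi_1$ is symmetric about zero and $\E[\xi_1^2]\ge3/2$, then
\[
  \E[\Delta_I]\le15\,\rms{Q}\,,\qquad\text{where}\quad
  Q=\Big(1+\max_i|\xi_i|\Big)\min\{b_I,1\}\,.
\]
\end{lemma}

\section{Related Work}
\label{sec:related work}

The algorithm, the theorem, and the plan of bounding the variance and the range of the pool are due to \citet{wang2021}. Their analysis builds on \citet{kveton2019}, whose anti-concentration lemma already exploits symmetry and variance, in combination with a tail bound. Inflating the perturbation, and charging the width of a good arm to the pulled arm, go back to \citet{agrawal2013}. \citet{abeille2017} gave a different reduction from regret to the probability of optimism, and \citet{lee2024} shortened it using Markov's inequality. Applying either reduction to \lincore{} would still require an anti-concentration lemma. The analysis of residual bootstrapping by \citet{wu2022} also uses one.

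Several works move away from the probability of optimism. The closest in spirit is \citet{hamidi2020}, who replace it by a second-moment condition on the perturbed value of the pulled arm, measured from a baseline. Lemma~\ref{lem:round} also works with second moments, but its hypothesis concerns the perturbation of one fixed arm and can be read off from the pool. \citet{perneczky2026} bound the regret of a round by the root mean square width of the pulled arm, as we do. Their argument is for Gaussian perturbations, and combines the Poincar\'e and Cantelli inequalities with a probability of optimism. \citet{abeille2025} avoid forced optimism on smooth and strongly convex arm sets. \citet{kitamura2026} obtain a short proof without anti-concentration by changing the algorithm to use the absolute value of the perturbation. We leave the algorithm unchanged and put no geometric condition on the arms.

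Lemmas~\ref{lem:ls} and~\ref{lem:potential} are standard. Their proofs follow \citet{abbasi2011} and are included for completeness. Lemma~\ref{lem:magnitude} is proved as in \citet{wang2021}. Lemma~\ref{lem:variance} rests on the identity of \citet{welford1962}, which \citet{ramdas2026} also use to construct supermartingales.

\section{Conclusions}
\label{sec:conclusions}

We prove the $\tilde O(d\sqrt{n\log K})$ regret bound of \lincore{} without estimating how often the algorithm is optimistic. The variance of the reward pool bounds the width of the optimal arm directly. Since Lemma~\ref{lem:round} uses neither linearity nor a particular perturbation distribution, it may also shorten the analyses of other resampling algorithms, where variances are usually easier to compute than tail probabilities.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
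Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems 24}, pages 2312--2320, 2011.

\bibitem[Abeille and Lazaric(2017)]{abeille2017}
M.~Abeille and A.~Lazaric.
Linear Thompson sampling revisited.
\emph{Electronic Journal of Statistics}, 11(2):5165--5197, 2017.

\bibitem[Abeille et~al.(2025)]{abeille2025}
M.~Abeille, D.~Janz, and C.~Pike-Burke.
When and why randomised exploration works (in linear bandits).
arXiv:2502.08870, 2025.

\bibitem[Agrawal and Goyal(2013)]{agrawal2013}
S.~Agrawal and N.~Goyal.
Thompson sampling for contextual bandits with linear payoffs.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Hamidi and Bayati(2020)]{hamidi2020}
N.~Hamidi and M.~Bayati.
A general theory of the stochastic linear bandit and its applications.
arXiv:2002.05152, 2020.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
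Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kitamura et~al.(2026)]{kitamura2026}
T.~Kitamura, S.~Liu, and C.~Szepesv\'ari.
Randomized exploration for linear bandits via absolute perturbations.
arXiv:2606.28616, 2026.

\bibitem[Kveton et~al.(2019)]{kveton2019}
B.~Kveton, C.~Szepesv\'ari, M.~Ghavamzadeh, and C.~Boutilier.
Perturbed-history exploration in stochastic linear bandits.
In \emph{Uncertainty in Artificial Intelligence}, 2019. arXiv:1903.09132.

\bibitem[Lee and Oh(2024)]{lee2024}
H.~Lee and M.~Oh.
Improved regret of linear ensemble sampling.
arXiv:2411.03932, 2024.

\bibitem[Perneczky et~al.(2026)]{perneczky2026}
T.~Perneczky, M.~Abeille, and D.~Janz.
Variance-sensitive Thompson sampling for generalised linear bandits, revisited.
arXiv:2606.00431, 2026.

\bibitem[Ramdas and Martinez-Taboada(2026)]{ramdas2026}
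A.~Ramdas and D.~Martinez-Taboada.
Gaussian-efficient nonasymptotic confidence sets for unbounded means.
arXiv:2610.42058, 2026.

\bibitem[Wang et~al.(2021)]{wang2021}
N.~Wang, B.~Kveton, and M.~Karimzadehgan.
CORe: Capitalizing on rewards in bandit exploration.
arXiv:2103.04387, 2021.

\bibitem[Welford(1962)]{welford1962}
B.~P. Welford.
Note on a method for calculating corrected sums of squares and products.
\emph{Technometrics}, 4(3):419--420, 1962.

\bibitem[Wu et~al.(2022)]{wu2022}
S.~Wu, C.-H. Wang, Y.~Li, and G.~Cheng.
Residual bootstrap exploration for stochastic linear bandit.
arXiv:2202.11474, 2022.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

Appendix~\ref{sec:background} fixes notation, and Appendix~\ref{sec:bound} derives Theorem~\ref{thm:main} from the lemmas. The lemmas on regret are proved in Appendix~\ref{sec:regret lemmas}, and those on the pool in Appendix~\ref{sec:pool lemmas}. The assumptions of Theorem~\ref{thm:main} hold throughout.

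\subsection{Background}
\label{sec:background}

We write $\Prob_t$ and $\E_t$ for probability and expectation given $\cF_{t-1}$. The unperturbed estimate, the width of arm $i$, and its clipped width are
\[
  \hat\theta_t=G_t^{-1}\sum_{\ell<t}X_\ell Y_\ell\,,\qquad
  b_{i,t}=\beta\|x_i\|_{G_t^{-1}}\,,\qquad
  \bar b_{i,t}=\min\{b_{i,t},1\}\,.
\]
For $t\le n+1$, the trace of $G_t$ is at most $d\lambda+nL^2$. The inequality of arithmetic and geometric means, applied to the eigenvalues, therefore gives
\begin{equation}
  \log\det(G_t/\lambda)\le\gamma\,.
  \label{eq:det}
\end{equation}
We use the inequality of \citet{hoeffding1963} in the following form. If $Z_\ell\in[-a,a]$ are independent with mean zero, and $h_\ell$ are constants with $\sum_\ell h_\ell^2\le\beta^{-2}$, then for all $u>0$,
\begin{equation}
  \Prob\bigg(\Big(\sum_\ell h_\ell Z_\ell\Big)^2>u\bigg)\le2e^{-u/v}\,,
  \qquad\text{where}\quad v=2a^2/\beta^2\,.
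  \label{eq:hoeffding}
\end{equation}

\subsection{Regret Bound}
\label{sec:bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bound \eqref{eq:main} is trivial if $\tau\ge n$, so let $\tau<n$. Below, $t$ ranges over $\tau<t\le n$. Let $E_t\in\cF_{t-1}$ be the event that
\[
  \|\hat\theta_t-\theta_*\|_{G_t}\le\beta\,,\qquad
  \sigma^2(\cR_t)\ge\alpha^2\sigma^2/2\,,\qquad
  \max_{y\in\cR_t}|y|\le a\,.
\]
By Lemmas~\ref{lem:ls}, \ref{lem:variance}, and~\ref{lem:magnitude}, it fails with probability at most $1/\sqrt n+3/n\le2/\sqrt n$. All gaps are at most $1$, and so
\begin{equation}
  R(n)\le\tau+2\sqrt n+\sum_t\E\big[\ind{E_t}\,\Delta_{I_t}\big]\,.
  \label{eq:split}
\end{equation}

\emph{One round.} We can write $x_i\T\tilde\theta_t=x_i\T\hat\theta_t+b_{i,t}\,\xi_{i,t}$, where
\[
  \xi_{i,t}=\sum_{\ell<t}h_{i,\ell}Z_\ell\,,\qquad
  h_{i,\ell}=\frac{x_i\T G_t^{-1}X_\ell}{b_{i,t}}\,,
\]
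and $h_{i,\ell}=0$ if $x_i=0$. Since $\lambda\Id\preceq V_{d+1}/3\preceq V_t/3$, we have $\frac34G_t\preceq V_t\preceq G_t$. Thus for $x_i\ne0$,
\begin{equation}
  \sum_{\ell<t}h_{i,\ell}^2
  =\frac{x_i\T G_t^{-1}V_tG_t^{-1}x_i}{\beta^2\,x_i\T G_t^{-1}x_i}
  \in\left[\frac{3}{4\beta^2},\ \frac1{\beta^2}\right].
  \label{eq:weights}
\end{equation}
Condition on a history in which $E_t$ holds. By the Cauchy--Schwarz inequality, $|x_i\T\hat\theta_t-\mu_i|\le b_{i,t}$ for all $i$. The $Z_\ell$ are independent and symmetric, with variance at least $\alpha^2\sigma^2/2\ge2\beta^2$. Hence $\xi_{1,t}$ is symmetric, and $\E_t[\xi_{1,t}^2]\ge3/2$ by \eqref{eq:weights}. Lemma~\ref{lem:round} now gives
\begin{equation}
  \ind{E_t}\,\E_t[\Delta_{I_t}]\le15\sqrt{\E_t[Q_t^2]}\,,\qquad\text{where}\quad
  Q_t=\ind{E_t}\Big(1+\max_i|\xi_{i,t}|\Big)\bar b_{I_t,t}\,.
  \label{eq:round}
\end{equation}

\emph{All rounds.} Let $W=\max_{i,t}\ind{E_t}|\xi_{i,t}|$. By \eqref{eq:weights}, inequality \eqref{eq:hoeffding} applies under $\Prob_t$ whenever $E_t$ holds. A union bound gives $\Prob(W^2>u)\le2Kne^{-u/v}$, and therefore
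\[
  \E[W^2]\le\int_0^\infty\min\{1,2Kne^{-u/v}\}\,du=v\log(2eKn)\,.
\]
By Lemma~\ref{lem:potential}, $\sum_tQ_t^2\le6\beta^2\gamma(1+W)^2$ holds surely. So by \eqref{eq:round} and the Cauchy--Schwarz inequality,
\[
  \sum_t\E\big[\ind{E_t}\,\Delta_{I_t}\big]
  \le15\sqrt{n\sum_t\E[Q_t^2]}
  \le15\sqrt{6\gamma n}\,\big(\beta+\beta\rms{W}\big)\,.
\]
We have $\beta\rms{W}\le a\sqrt{2\log(2eKn)}$ and $15\sqrt6<37$. Together with \eqref{eq:split}, this proves \eqref{eq:main}.

\emph{Order of the bound.} Note that $3\lambda L_*^2\le\theta_*\T V_{d+1}\theta_*=\sum_{\ell\le d}\mu_{I_\ell}^2\le d$. Since $1/\sigma\le4\sqrt{\log n}$,
\[
  \beta/\sigma\le\sqrt{\gamma+d\log n}+3\sqrt{d\log n}=O(\sqrt{d\log n})\,.
\]
Thus $\alpha=2\beta/(\sigma\sqrt z)$ has the claimed order, and it is at least $2\beta/\sigma$. For this choice, $\beta$ and $a$ are $\tilde O(\sqrt d)$, while $\gamma$ and $\tau$ are $\tilde O(d)$. Finally, $\log(2eKn)=\tilde O(\log K)$ for $K\ge2$. So the right side of \eqref{eq:main} is $\tilde O(d\sqrt{n\log K})$.
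\end{proof}

\subsection{Regret Lemmas}
\label{sec:regret lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\bar b_1=\min\{b_1,1\}$. By the choice of $I$,
\[
  \mu_1-b_1+b_1\xi_1\le\hat\mu_1+b_1\xi_1\le\hat\mu_I+b_I\xi_I\le\mu_I+b_I+b_I\xi_I\,,
\]
which is \eqref{eq:basic}. It has two consequences,
\begin{equation}
  \Delta_I\le(1+|\xi_1|)\,\bar b_1+Q
  \qquad\text{and}\qquad
  (\xi_1-1)_+\,\bar b_1\le Q\,.
  \label{eq:two}
\end{equation}
The first follows from \eqref{eq:basic} if $b_1,b_I\le1$. Otherwise its right side is at least $1\ge\Delta_I$. The second follows from \eqref{eq:basic} and $\Delta_I\ge0$ if $b_I\le1$. Otherwise $Q\ge|\xi_1|$, which suffices because $\bar b_1\le1$.

Let $\rho=\rms{\xi_1}$. By the triangle inequality and then symmetry,
\[
  \rho-1\le\rms{(|\xi_1|-1)_+}=\sqrt2\,\rms{(\xi_1-1)_+}\,.
\]
So the second inequality in \eqref{eq:two} gives $(\rho-1)\,\bar b_1\le\sqrt2\,\rms{Q}$. Taking expectations in the first, we get
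\[
  \E[\Delta_I]\le(1+\rho)\,\bar b_1+\rms{Q}
  \le\left(\sqrt2\,\frac{\rho+1}{\rho-1}+1\right)\rms{Q}\,.
\]
The factor in parentheses decreases in $\rho$, and equals $5\sqrt2+4\sqrt3+1<15$ at $\rho=\sqrt{3/2}$.
\end{proof}

The other two lemmas are the usual ones for linear bandits.

\begin{lemma}[Confidence bound]
\label{lem:ls}
For each $t\le n$, we have $\|\hat\theta_t-\theta_*\|_{G_t}\le\beta$ with probability at least $1-1/\sqrt n$.
\end{lemma}

\begin{proof}
Let $S=\sum_{\ell<t}X_\ell\varepsilon_\ell/\sigma$. For fixed $w\in\mathbb{R}^d$, conditioning on one round at a time shows that $\E[\exp(w\T S-w\T V_tw/2)]=1$. We average this over $w\sim\cN(0,\Id/\lambda)$ and complete the square, which gives
\[
  \E\Big[\det(G_t/\lambda)^{-1/2}\exp\big(\|S\|_{G_t^{-1}}^2/2\big)\Big]=1\,.
\]
By \eqref{eq:det} and Markov's inequality, $\|S\|_{G_t^{-1}}^2\le\gamma+d\log n$ with probability at least $1-n^{-d/2}$. Moreover, $\hat\theta_t-\theta_*=G_t^{-1}(\sigma S-\lambda\theta_*)$ and $G_t\succeq\lambda\Id$. Hence $\|\hat\theta_t-\theta_*\|_{G_t}\le\sigma\|S\|_{G_t^{-1}}+\sqrt\lambda\,L_*$, and the claim follows.
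\end{proof}

\begin{lemma}[Elliptical potential]
\label{lem:potential}
For any sequence of pulls, $\sum_{t=1}^n\bar b_{I_t,t}^2\le6\beta^2\gamma$.
\end{lemma}

\begin{proof}
Let $y_t=\|X_t\|_{G_t^{-1}}^2$. Since $\beta\ge\sigma\sqrt{\log n}\ge1/4$,
\[
  \bar b_{I_t,t}^2\le\beta^2\min\{y_t,16\}\le6\beta^2\log(1+y_t)\,,
\]
where the last step uses concavity and $6\log17>16$. Now $1+y_t=\det G_{t+1}/\det G_t$. So the logarithms sum to $\log\det(G_{n+1}/\lambda)$, which is at most $\gamma$ by \eqref{eq:det}.
\end{proof}

\subsection{Reward Pool Lemmas}
\label{sec:pool lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $m=t-1$ and $r_\ell=(\ell-1)/\ell$. Adding the $\ell$-th observation increases the centered sum of squares by $r_\ell(Y_\ell-\bar Y_{\ell-1})^2$ \citep{welford1962}. Therefore,
\[
  T:=\sum_{\ell=1}^m(Y_\ell-\bar Y_m)^2=\sigma^2\sum_{\ell=2}^mr_\ell N_\ell^2\,,
  \qquad\text{where}\quad N_\ell=\frac{Y_\ell-\bar Y_{\ell-1}}{\sigma}\,.
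\]
Given $\cF_{\ell-1}$ and $I_\ell$, the variable $N_\ell$ is Gaussian with variance $1$ and some mean $c$. Whatever $c$ is,
\[
  \E\big[e^{-r_\ell N_\ell^2/2}\,\big|\,\cF_{\ell-1},I_\ell\big]
  =\frac1{\sqrt{1+r_\ell}}\exp\left(-\frac{r_\ell c^2}{2(1+r_\ell)}\right)
  \le\frac1{\sqrt{2r_\ell}}\,.
\]
We apply this for $\ell=m,\dots,2$ in turn. Since $\prod_{\ell=2}^mr_\ell=1/m$, we get $\E[e^{-T/(2\sigma^2)}]\le\sqrt{2m}\,2^{-m/2}$. By Markov's inequality,
\[
  \Prob\left(T<\frac{m\sigma^2}2\right)
  \le\sqrt{2m}\,\exp\left(-\frac m2\Big(\log2-\frac12\Big)\right).
\]
The function $z-1-\log z$ is positive and decreasing on $(0,1)$, and equals $\log2-1/2$ at $z=1/2$. Hence $m\ge\tau\ge4\log n/(\log2-1/2)$, and the probability above is at most $\sqrt{2n}/n^2\le1/n$. The claim follows because $\sigma^2(\cR_t)=\alpha^2T/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:magnitude}]
The Gaussian tail bound gives $\Prob(|\varepsilon_\ell|>2\sigma\sqrt{\log n})\le2/n^2$. So with probability at least $1-2/n$, we have $|\varepsilon_\ell|\le2\sigma\sqrt{\log n}$ for all $\ell<t$. In that case, all past rewards and their average lie in one interval of length $1+4\sigma\sqrt{\log n}\le8\sigma\sqrt{\log n}$. Thus $\alpha|Y_\ell-\bar Y_{t-1}|\le a$ for all $\ell<t$.
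\end{proof}

\end{document}
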